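# Positive Definite Sinkhorn Weisfeiler–Lehman Graph Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Weisfeiler–Lehman (WWL) kernel is known to be positive definite when node labels are categorical and transport is solved exactly. This guarantee covers neither continuous attributes nor the entropic regularisation used for large graphs. We extend it in both directions. For categorical labels, regularising each Weisfeiler–Lehman iteration separately gives a positive definite kernel at every regularisation strength $\gamma\ge0$; the original theorem is the case $\gamma=0$. The ordinary Sinkhorn version is positive definite at every bandwidth once $\gamma$ exceeds an absolute constant for categorical labels, or a constant times $R\sqrt d$ for continuous node embeddings in a ball of radius $R$ in $\mathbb R^d$. Neither bound depends on the number or size of the graphs, and both have the optimal order.

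## 1 Introduction

Optimal transport compares two graphs through the full distributions of their node features. Togninalli et al. [1] built the WWL kernel on this idea and proved that it is positive definite for categorical labels. Their theorem leaves out two settings that appear in their experiments: (1) continuous attributes, for which they ask for bounds that ensure definiteness; and (2) Sinkhorn regularisation [2], which they propose for large graphs.

The unregularised problem is now well understood. Transport on any tree metric gives positive definite kernels [3, 4], which explains the categorical theorem and its weighted extensions [5, 6]. In the Euclidean plane, definiteness fails by a theorem of Naor and Schechtman [7], and the optimal distortion of planar grid transport into $L_1$ is logarithmic [8]. A general guarantee for point (1) therefore requires changing the distance, for instance by slicing [9].

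Less is known about point (2). Cuturi [2] proved definiteness in the limit $\gamma=\infty$. Feydy et al. [10] showed that the debiased Sinkhorn divergence is nonnegative, which does not imply that its Gram matrices are definite. Indeed, its square root can violate the triangle inequality [11]. Bachoc et al. [12] obtain valid kernels from a different distance, defined through a reference measure. We know of no earlier guarantee for the Sinkhorn distance itself at $0<\gamma<\infty$ with Hamming or Euclidean costs.

Our contributions are the following:

- We extend the theorem of [1] from $\gamma=0$ to all $\gamma\ge0$ when each iteration is regularised separately.
- We give a criterion on the ground cost under which the Sinkhorn distance yields positive definite kernels. It covers both categorical labels and continuous attributes.
- We show by counterexamples that the resulting bounds on $\gamma$ have the optimal order.

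## 2 Background: definite kernels and Sinkhorn distance

This section fixes notation and states the standard facts that we use.

### 2.1 Definite kernels

A real symmetric kernel $K$ is *positive definite* (pd) if $\sum_{i,j}a_ia_jK(x_i,x_j)\ge0$ for all finite families of points and real coefficients. It is *conditionally negative definite* (cnd) if this sum is at most $0$ whenever $\sum_i a_i=0$. Its diagonal need not vanish. We write $K\preceq K'$ if $K'-K$ is pd. **Products, powers and exponentials of kernels are always pointwise**, and $1$ denotes the constant kernel.

The following facts are in [13]. Sums, products and limits of pd kernels are pd. Kernels of the form $f(x)+f(y)$ are cnd. By Schoenberg's theorems, $K$ is cnd if and only if $e^{-\lambda K}$ is pd for all $\lambda>0$, and a kernel with zero diagonal is cnd if and only if it is a squared Hilbert space distance. In particular, if $K$ is cnd with positive values, then $1/K=\int_0^\infty e^{-\lambda K}d\lambda$ is pd.

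### 2.2 Sinkhorn distance

**Definition 1** ([2]). Let $p,q$ be finitely supported probability measures and let $c$ be a symmetric ground cost. For $\gamma>0$, let $P^\gamma$ minimise $\langle P,c\rangle+\gamma\sum_{x,y}P(x,y)\log P(x,y)$ over the couplings $P$ of $p$ and $q$. The *Sinkhorn distance* is
$$W_c^\gamma(p,q)=\langle P^\gamma,c\rangle .$$
We write $W^0_c$ for the exact Wasserstein distance.

The plan $P^\gamma$ is the unique coupling of the form
$$P(x,y)=f(x)\,g(y)\,e^{-c(x,y)/\gamma},\qquad f,g\ge0; \tag{1}$$
see [2]. The associated *Sinkhorn divergence* [10] is
$$S^\gamma(p,q)=\mathrm{OT}^\gamma(p,q)-\tfrac12\mathrm{OT}^\gamma(p,p)-\tfrac12\mathrm{OT}^\gamma(q,q),$$
where $\mathrm{OT}^\gamma(p,q)=\min_P\,\langle P,c\rangle+\gamma\,\mathrm{KL}(P\,|\,p\otimes q)$.

## 3 Sinkhorn distance on graphs

### 3.1 Node embeddings

We use the embeddings of [1] with $H$ Weisfeiler–Lehman (WL) iterations.

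**Categorical labels.** The label $\ell^{h+1}(v)$ is a perfect hash of $\ell^h(v)$ and the multiset of neighbouring labels, with one dictionary for all graphs. Node $v$ is embedded as $(\ell^0(v),\dots,\ell^H(v))$. The ground cost is the normalised Hamming distance.

**Continuous attributes.** Starting from $a^0(v)\in\mathbb R^m$ and edge weights $\omega$, set
$$a^{h+1}(v)=\frac12\Big(a^h(v)+\frac1{\deg v}\sum_{u\sim v}\omega(u,v)\,a^h(u)\Big).$$
Node $v$ is embedded as $(a^0(v),\dots,a^H(v))\in\mathbb R^d$, where $d=m(H+1)$. The ground cost is the Euclidean distance.

In both cases, $p_G$ denotes the distribution of the embedding of a uniformly random node of $G$. For categorical labels, $p_G^h$ denotes the distribution of its label at iteration $h$.

### 3.2 Regularising the graph distance

**Definition 2** (Graph Sinkhorn distances). The *joint* distance is
$$D^\gamma(G,G')=W_c^\gamma(p_G,p_{G'}).$$
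For categorical labels, the *iteration-wise* distance is
$$\bar D^\gamma(G,G')=\frac1{H+1}\sum_{h=0}^H W^\gamma_{\rm disc}(p_G^h,p_{G'}^h),$$
where the discrete cost is $0$ for equal labels and $1$ otherwise.

By (1), merging nodes with equal embeddings does not change the Sinkhorn distance. Thus $D^\gamma$ is the cost of the regularised plan considered in [1].

At $\gamma=0$, both distances equal the WWL distance, as observed in [1]. To see this, go through $h=H,\dots,0$ and match as much unmatched mass as possible within each label class. Then match the remainder arbitrarily. The classes are nested, so this plan is optimal at every iteration simultaneously.

## 4 From Sinkhorn distance to kernels

**Definition 3** (Sinkhorn Weisfeiler–Lehman kernels). For $\lambda>0$, the joint and iteration-wise kernels are $K^\gamma=e^{-\lambda D^\gamma}$ and $\bar K^\gamma=e^{-\lambda\bar D^\gamma}$.

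**Theorem 1.** *For categorical labels, $\bar K^\gamma$ is positive definite for all $H\ge0$, all $\gamma\ge0$ and all $\lambda>0$.*

The case $\gamma=0$ is Theorem 1 of [1]. As $\gamma\to\infty$, the similarity $1-\bar D^\gamma$ tends to the WL subtree kernel divided by $(H+1)|V(G)||V(G')|$. Theorem 1 therefore connects WWL to the exponentiated, normalised subtree kernel through valid kernels.

The next result treats the joint kernel and includes continuous attributes.

**Theorem 2.** *For all $H\ge0$ and all $\lambda>0$, the kernel $K^\gamma$ is positive definite in each of the following cases:*

*(a) the labels are categorical and $\gamma\ge1000$;*

*(b) the attributes are continuous, all node embeddings lie in a fixed ball of radius $R$ in $\mathbb R^d$, and $\gamma\ge3000R\sqrt d$;*

*(c) the attributes are continuous, all node embeddings lie on a fixed sphere of radius $R$, and $\gamma\ge1500R$.*

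Theorem 2 does not follow by continuity from $\gamma=\infty$. The limiting distance is bilinear in $(p_G,p_{G'})$, so its quadratic form vanishes on every linear dependence among the distributions. The higher-order terms must have the right sign in all these directions, for data sets of every size.

**Corollary 1.** *In each case of Theorem 2, and for the discrete cost at every $\gamma>0$, there is a map $\Psi$ into a Hilbert space with $S^\gamma(p,q)=\|\Psi(p)-\Psi(q)\|^2$. In particular, $\sqrt{S^\gamma}$ satisfies the triangle inequality, and $e^{-\lambda S^\gamma}$ is positive definite for all $\lambda>0$.*

The proofs are in Appendices A.1–A.3.

## 5 Evaluation of the bounds

The lower bounds on $\gamma$ in Theorem 2(a) and (b) cannot be dropped.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, in each case below, some finite family of graphs has an indefinite Gram matrix under $K^\gamma$ for all sufficiently small $\lambda>0$:*

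*(a) the labels are categorical, $H\ge1$ and $0<\gamma\le1/5$, in which case four graphs suffice;*

*(b) the attributes are continuous, $m\ge2$, $H\ge0$, the embeddings lie in a ball of radius $R>0$, and $0\le\gamma\le c_0R\sqrt m$.*

The proof is in Appendix A.4. Table 1 compares the two sides.

**Table 1.** Values of $\gamma$ for which definiteness at all $\lambda>0$ holds or fails.

| Setting | Holds | Fails |
|---|---|---|
| Categorical, iteration-wise | all $\gamma\ge0$ | never |
| Categorical, joint, $H=0$ | all $\gamma\ge0$ | never |
| Categorical, joint, $H\ge1$ | $\gamma=0$ [1] and $\gamma\ge1000$ | $0<\gamma\le1/5$ |
| Continuous, joint, $m\ge2$ | $\gamma\ge3000R\sqrt{m(H+1)}$ | $0\le\gamma\le c_0R\sqrt m$ |

For categorical labels, the threshold above which the joint kernel is always definite is $\Theta(1)$, uniformly in $H\ge1$. Weak regularisation destroys definiteness, and strong regularisation restores it. For continuous attributes with $m\ge2$ and fixed $H$, the threshold is $\Theta(R\sqrt m)$. Theorem 2(c) shows that normalising the embeddings removes the dependence on dimension.

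## 6 Conclusion

We have extended the definiteness theorem for WWL to regularised transport, and thereby to continuous attributes. The iteration-wise kernel is valid at every regularisation strength. For the joint kernel we have determined the order of the threshold, but not its value. The constants in Theorem 2 are not optimised and are large compared with the values $\gamma\le10$ tried in [1]. The exact constants, and the dependence on $H$ in the continuous case, remain open.

## A Appendix

### A.1 General results on Sinkhorn definiteness

The positive results rest on two statements about finitely supported probability measures. The first extends the known case $\gamma=0$ [14].

**Lemma 1.** *$W^\gamma_{\rm disc}$ is cnd for every $\gamma\ge0$.*

*Proof.* See Appendix A.2.

**Theorem 4.** *Let $B$ be a pd kernel with $B^2\preceq bB$ for some $b>0$, and let $c=L-B$ for a constant $L$. Then $L-W_c^\gamma$ is pd for every $\gamma\ge500b$. In particular, $W_c^\gamma$ is cnd.*

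*Proof.* See Appendix A.3.

The hypothesis on $B$ says that pointwise multiplication is bounded on the Hilbert tensor square of its reproducing kernel Hilbert space. This condition is studied in the theory of reproducing kernel Hilbert algebras [15].

#### A.1.1 Categorical embeddings

**Proof of Theorem 1.** By Lemma 1, $\bar D^\gamma$ is an average of cnd kernels. Apply Schoenberg's theorem. ∎

**Proof of Theorem 2(a).** Let $\delta_h$ be the pd kernel that equals $1$ when two nodes have the same label at iteration $h$, and $0$ otherwise. The Hamming cost is $1-B$, where $B=\frac1{H+1}\sum_h\delta_h$. The label classes are nested, so $\delta_h\delta_{h'}=\delta_{\max(h,h')}$. Hence
$$B^2=\frac1{(H+1)^2}\sum_{h=0}^H(2h+1)\delta_h\preceq2B,$$
and Theorem 4 applies with $b=2$. ∎

#### A.1.2 Continuous embeddings

**Proof of Theorem 2(b).** Centre the ball at the origin. We use the classical representation of Euclidean distance by random half-spaces. Let $\theta$ be uniform on the unit sphere and let $u$ be independent and uniform on $[-R,R]$. Put
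$$\sigma_x=\operatorname{sign}(\langle\theta,x\rangle-u),\qquad L_0=R/\mathbb E|\theta_1|.$$
We have $\mathbb E|\theta_1|\le d^{-1/2}$. For a standard Gaussian vector $Z$, we also have $\sqrt{2/\pi}=\mathbb E\|Z\|\,\mathbb E|\theta_1|\le\sqrt d\,\mathbb E|\theta_1|$. Thus
$$R\sqrt d\le L_0\le R\sqrt{\pi d/2}.$$

Integrating first over $u$ gives
$$\Sigma(x,y):=\mathbb E[\sigma_x\sigma_y]=1-\frac{\|x-y\|}{L_0},\qquad g(x):=\|x\|^2-dR^2=\mathbb E[2dRu\,\sigma_x].$$
So $\Sigma$ is pd, and the Cauchy–Schwarz inequality gives
$$g(x)g(y)\preceq\tfrac43d^2R^4\,\Sigma\preceq\tfrac43L_0^4\,\Sigma .$$

Take the pd kernel $B=2L_0-\|x-y\|=L_0(1+\Sigma)$. Then
$$\begin{aligned}
B^2&=4L_0B+g(x)+g(y)+2dR^2-4L_0^2-2\langle x,y\rangle\\
&\preceq4L_0B+g(x)+g(y)-2L_0^2\\
&\preceq4L_0B+\frac{g(x)g(y)}{2L_0^2}\ \preceq\ \frac{14}3L_0B.
\end{aligned}$$
The second inequality holds because $(g(x)-2L_0^2)(g(y)-2L_0^2)$ is pd. Since $\frac{14}3\sqrt{\pi/2}<6$, Theorem 4 applies with $b=6R\sqrt d$. ∎

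**Proof of Theorem 2(c).** Centre the sphere at the origin and take
$$B=\sqrt2R-\|x-y\|=\sqrt2R\Big(1-\sqrt{1-\langle x,y\rangle/R^2}\Big).$$
This kernel is pd because $1-\sqrt{1-s}$ has nonnegative Taylor coefficients. Moreover, $B^2=2\sqrt2RB-2\langle x,y\rangle\preceq3RB$. Theorem 4 applies with $b=3R$. ∎

#### A.1.3 The Sinkhorn divergence

**Proof of Corollary 1.** The function $\beta\mapsto\min_P\,\beta\langle P,c\rangle+\mathrm{KL}(P\,|\,p\otimes q)$ is concave and Lipschitz, and it vanishes at $0$. For $\beta>0$ its minimiser is unique, so its derivative is $W_c^{1/\beta}(p,q)$. Therefore
$$\mathrm{OT}^\gamma=\gamma\int_0^{1/\gamma}W_c^{1/\beta}\,d\beta .$$
Every integrand is cnd by the preceding proofs. Thus $S^\gamma$ is cnd with zero diagonal, and Schoenberg's theorems apply. ∎

### A.2 Proof of Lemma 1

We construct the optimal plan by an iteration that preserves definiteness. It suffices to treat $\gamma>0$, since $\gamma=0$ follows by taking a limit. Put $t=e^{1/\gamma}-1$, and write $\mathrm{Cat}_k=\frac1{k+1}\binom{2k}k$ for the Catalan numbers.

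For $a,b\ge0$ and $\sigma>0$, the smaller root of $(a-y)(b-y)=\sigma y$ is
$$y(a,b,\sigma)=\sum_{k\ge0}\mathrm{Cat}_k\frac{(ab)^{k+1}}{(a+b+\sigma)^{2k+1}}. \tag{2}$$
It is nonincreasing in $\sigma$, lies in $[0,\min(a,b)]$, and is less than $a$ when $a>0$. For probability vectors $p,q$, define
$$s_0=1,\qquad y_{i,n}=y(p_i,q_i,s_n/t),\qquad s_{n+1}=1-\sum_iy_{i,n}.$$
By induction, the sequence $s_n$ is positive and nonincreasing. Furthermore,
$$\frac{s_n}t(1-s_{n+1})=\sum_i(p_i-y_{i,n})(q_i-y_{i,n})\le s_{n+1}^2\le s_ns_{n+1},$$
so $s_{n+1}\ge1/(1+t)$. Hence $s_n\to s>0$ and $y_{i,n}\to y_i=y(p_i,q_i,s/t)$, with $s=1-\sum_iy_i$.

The matrix
$$P_{ij}=\frac{(p_i-y_i)(q_j-y_j)}s(1+t\delta_{ij})=\frac{(p_i-y_i)(q_j-y_j)}s+y_i\delta_{ij}$$
has marginals $p,q$ and is of the form (1). Consequently,
$$W^\gamma_{\rm disc}(p,q)=1-(1+1/t)\sum_iy_i. \tag{3}$$

Now regard these quantities as kernels in $(p,q)$. The kernel $s_0$ is cnd. If $s_n$ is cnd, then $p_i+q_i+s_n/t$ is cnd and positive, so its reciprocal is pd. The kernel $p_iq_i$ is also pd. By (2), each $y_{i,n}$ is pd, and so $s_{n+1}$ is cnd. In the limit each $y_i$ is pd, and (3) is cnd. ∎

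### A.3 Proof of Theorem 4

We reduce the transport problem to one scalar equation for each pair of measures, using the classical expansion of a fixed point over plane trees. We then expand the solution in an auxiliary parameter, chosen so that every coefficient is a pd kernel.

Fix a finite family of measures. We may assume that the ground set is finite.

**Step 1: the ground kernels.** Set
$$\varepsilon=0.064,\qquad\kappa=\varepsilon^2/2=0.002048,\qquad\delta=b/\gamma\le0.002,$$
$$Y=B/\gamma,\qquad A=e^Y-1,\qquad C=Ye^Y.$$
We have $Y^k\preceq\delta^{k-1}Y$ and $0\preceq Y\preceq A$. Therefore
$$A^2=\sum_{k\ge2}\frac{2^k-2}{k!}Y^k\preceq\frac{(e^\delta-1)^2}\delta Y\preceq\kappa A,\qquad 0\preceq C-A=\sum_{k\ge2}\frac{k-1}{k!}Y^k\preceq A^2.$$
It follows that
$$A^k\preceq\kappa^{k-1}A\quad(k\ge1),\qquad A\preceq C\preceq(1+\kappa)A. \tag{4}$$
The diagonal of $A^2\preceq\kappa A$ and Cauchy–Schwarz give $|A|\le\kappa$, and hence $|C|\le(1+\kappa)\kappa$. The kernel
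$$T(p,q)=\sum_{x,y}p(x)q(y)A(x,y)$$
is pd, and $|T|\le\kappa$.

**Step 2: a scalar equation.** For a pair $(p,q)$, consider the system
$$u(x)=1-z\,u(x)\sum_yA(x,y)q(y)v(y),\qquad v(y)=1-z\,v(y)\sum_xA(x,y)p(x)u(x). \tag{5}$$
It has a unique solution in formal power series in $z$. By the Catalan recursion, the coefficients of $z^k$ are at most $\mathrm{Cat}_k\kappa^k$ in modulus. Thus the series converge for $|z|\le2$, and there $|u-1|<1$ and $|v-1|<1$. For $Q\in\{A,C\}$, put
$$N^Q(z)=\sum_{x,y}p(x)q(y)Q(x,y)u(x)v(y)=\sum_{k\ge0}N_k^Qz^k.$$
In particular, $N_0^A=T$.

Suppose that $w\in(0,2)$ satisfies
$$w=1+w^2N^A(w). \tag{6}$$
Evaluate $u$ and $v$ at $z=w$. By (5) and (6),
$$\sum_xp(x)u(x)=\sum_yq(y)v(y)=1-wN^A(w)=1/w.$$
Using (5) again, the matrix $P(x,y)=w\,p(x)u(x)\,q(y)v(y)\,(1+A(x,y))$ has marginals $p,q$. It is of the form (1), so it equals $P^\gamma$. Since $(1+A)B=\gamma C$, we obtain
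$$L-W_c^\gamma(p,q)=\gamma\,w\,N^C(w). \tag{7}$$

**Step 3: bounds from trees.** Let $\mathcal T_k$ be the set of ordered pairs of rooted plane trees with $k$ edges in total, so that $|\mathcal T_k|=\mathrm{Cat}_{k+1}$. Join the two roots by one extra, distinguished edge. Call the vertices at even distance from the first root *rows*, and call the others *columns*. A tree $\theta\in\mathcal T_k$ has $i+1$ rows and $j+1$ columns, where $i=i(\theta)$, $j=j(\theta)$ and $i+j=k$. Swapping the two rooted trees is an involution $\theta\mapsto\theta^*$ that exchanges $i$ and $j$.

Assign independent samples from $p$ to the rows and from $q$ to the columns. Let $h_\theta^Q(p,q)$ be the expected product of $Q$ on the distinguished edge and $A$ on all other edges. Solving each equation in (5) for its left-hand side and expanding the geometric series recursively gives
$$N_k^Q=(-1)^k\sum_{\theta\in\mathcal T_k}h_\theta^Q.$$

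Give each edge a feature map of its kernel. Let $\alpha(p)$ be the expected tensor product of these maps, each evaluated at the row endpoint of its edge. Define $\beta(q)$ in the same way using the column endpoints. Then
$$h^Q_\theta(p,q)=\langle\alpha(p),\beta(q)\rangle,\qquad h^Q_{\theta^*}(p,q)=\langle\beta(p),\alpha(q)\rangle.$$

The kernel $\langle\alpha(p),\alpha(q)\rangle$ factors over the rows. A non-root row of degree $n$ contributes the pd kernel $\sum_{x,y}p(x)q(y)A(x,y)^n\preceq\kappa^{n-1}T$. By (4), the root row obeys the same bound with an extra factor $a_Q$, where $a_A=1$ and $a_C=1+\kappa$. The row degrees sum to $k+1$. Treating the columns likewise, we get
$$\langle\alpha,\alpha\rangle\preceq a_Q\kappa^jT^{i+1},\qquad\langle\beta,\beta\rangle\preceq a_Q\kappa^iT^{j+1}.$$

Let $r=3\varepsilon/2$, so that $\kappa/r=\varepsilon/3$. The Gram kernels of $r^{(i-j)/2}\alpha\mp r^{(j-i)/2}\beta$ are pd. Hence
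$$\pm(h^Q_\theta+h^Q_{\theta^*})\preceq a_QT\big[(rT)^i(\kappa/r)^j+(rT)^j(\kappa/r)^i\big].$$
Summing over $\theta$ and dividing by two yields $\pm N_k^Q\preceq a_QT\,E_k(T)$, where
$$E_k(t)=\varepsilon^k\sum_{\theta\in\mathcal T_k}(3t/2)^i\,3^{-j}.$$
The following kernels are therefore pd, where $k\ge1$:
$$U_k=N_k^A+TE_k(T),\qquad V_k=N_k^C+(1+\kappa)TE_k(T),\qquad V_0=N_0^C-T. \tag{8}$$
Since $\kappa\le\varepsilon/3$ and $3|T|/2\le1/3$, both $|U_k|$ and $|V_k|/(1+\kappa)$ are at most $2\kappa\,\mathrm{Cat}_{k+1}(\varepsilon/3)^k$.

From now on, $\sum_\theta$ runs over $\bigcup_{k\ge1}\mathcal T_k$. We have
$$\sum_\theta(k+2)\varepsilon^k=\frac{(1-4\varepsilon)^{-1/2}-1}\varepsilon-2<\frac12. \tag{9}$$
The average of $i$ over $\mathcal T_k$ is $k/2$, and $\sum_\theta\varepsilon^k\ge2\varepsilon$. Thus (9) also gives
$$\sum_\theta\varepsilon^k<\frac16,\qquad\sum_\theta(i+1)\varepsilon^k<\frac14,\qquad\sum_\theta\Big(\frac{3i}2+k+1\Big)\varepsilon^k<\frac78-5\varepsilon<0.56. \tag{10}$$

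**Step 4: an auxiliary parameter.** For complex $\tau$ and $w$, define
$$t=\tau T,\qquad\xi=\tfrac32tw,\qquad\eta=\tfrac13w,\qquad\mu_\theta=\varepsilon^k\xi^i\eta^j,\qquad\Phi(w)=\sum_{k\ge1}U_kw^{k+2},$$
$$e_0=\sum_\theta\mu_\theta=\sum_{k\ge1}E_k(t)w^k,\qquad e_1=\sum_\theta(k+2)\mu_\theta,\qquad e_2=\sum_\theta(i+1)\mu_\theta.$$
For each pair $(p,q)$, consider the equation
$$w=1+\tau\Phi(w)+tw^2(1-e_0). \tag{11}$$
By (8), this is (6) when $\tau=1$.

All these series converge uniformly for $|\tau|\le2$ and $|w|\le3$, where $|\xi|,|\eta|\le1$. For $|\tau|\le2$ and $|w-1|\le1$, we have $|\Phi|\le4\kappa/3$ and $|e_0|\le1/6$. The right-hand side of (11) then differs from $1$ by at most $12\kappa<1$.

By Rouché's theorem, (11) has exactly one solution $w(\tau)$ with $|w-1|<1$, and this root is simple. It is therefore holomorphic for $|\tau|<2$, with $w(0)=1$. By uniqueness, it is real for real $\tau$ and symmetric in $(p,q)$. In particular, (7) holds with $w=w(1)$.

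Substitute $w=w(\tau)$ everywhere. Each quantity becomes a power series in $\tau$ whose coefficients are real symmetric kernels. Write $\dot F=\tau\,dF/d\tau$, and define the formal series $M$ and $Z$ by
$$M=1+\big(\tau\Phi'(w)+tw(2-e_1)\big)M,\qquad Z=\big(\tau\Phi(w)+tw^2\big)M. \tag{12}$$
The first equation determines $M$, because its bracket has no constant term. The monomial $\mu_\theta$ has degree $i$ in $t$ and degree $k$ in $w$. Differentiating (11) therefore gives
$$\dot w=Z-tw^2e_2M. \tag{13}$$

**Step 5: positivity of the coefficients.** For power series, interpret $\preceq$ coefficientwise, and write $\preceq_n$ for the comparison in degrees at most $n$. Multiplication by a series that is $\succeq_n0$ preserves $\preceq_n$. Multiplication by $\tau$ or by $t$ turns $\preceq_{n-1}$ into $\preceq_n$. We claim that
$$w\succeq1,\qquad M\succeq1,\qquad\xi M\preceq M,\qquad\eta M\preceq M. \tag{14}$$

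In degree zero we have $w=M=1$, $\xi=0$ and $\eta=1/3$, so (14) holds there. Suppose that it holds through degree $n-1$. Applying its last two inequalities repeatedly gives
$$0\preceq_{n-1}\mu_\theta M\preceq_{n-1}\varepsilon^kM.$$
By (9) and (10),
$$e_0M\succeq_{n-1}0,\qquad e_1M\preceq_{n-1}\tfrac12M,\qquad0\preceq_{n-1}e_2M\preceq_{n-1}\tfrac14M.$$
Equation (13) now yields
$$0\preceq_n\tfrac34Z\preceq_n\dot w\preceq_nZ, \tag{15}$$
so $w\succeq_n1$. Equation (12) yields
$$M\succeq_n1+\tau\Phi'(w)M+\xi M. \tag{16}$$
Each term on the right is $\succeq_n0$. Hence $M\succeq_n1$ and $\xi M\preceq_nM$.

Finally, $\Phi(w)\preceq_{n-1}\frac23w\Phi'(w)$ term by term, and $tw^2=\frac23w\xi$. By (11) and (16),
$$(w-1)M=Z-tw^2e_0M\preceq_nZ\preceq_n\tfrac23w\big(\tau\Phi'(w)+\xi\big)M\preceq_n\tfrac23wM.$$
Rearranging gives $\eta M\preceq_nM$. This completes the induction, so (14) and (15) hold in all degrees.

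**Step 6: the transport cost.** Put $F=w-(1+\kappa)we_0$ and
$$\Lambda(\tau)=\tau\sum_{k\ge0}V_kw^{k+1}+tF.$$
This function is holomorphic for $|\tau|<2$. By (7) and (8), we have $\gamma\Lambda(1)=L-W_c^\gamma$. It remains to prove $F\succeq0$, since then all Taylor coefficients of $\Lambda$ are pd.

The constant term of $F$ is a constant kernel of value at least $1-(1+\kappa)/6>0$. For the other terms, we use
$$\tau\frac{d}{d\tau}(w\mu_\theta)=i\,w\mu_\theta+(k+1)\mu_\theta\dot w.$$
By (14) and (15), we have $\mu_\theta\dot w\preceq\mu_\theta Z\preceq\varepsilon^kZ$. If $i\ge1$, then $\xi^{i-1}\eta^j\preceq\xi^{i-1}\eta^jM\preceq M$, and so
$$w\mu_\theta=\tfrac32\varepsilon^k\,tw^2\,\xi^{i-1}\eta^j\preceq\tfrac32\varepsilon^k\,tw^2M\preceq\tfrac32\varepsilon^kZ.$$
Summing over $\theta$ and using (10) and (15), we conclude that
$$\dot F\succeq\big(\tfrac34-0.56(1+\kappa)\big)Z\succeq0.$$
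Thus $F\succeq0$, and $L-W_c^\gamma$ is pd. ∎

### A.4 Proof of Theorem 3

It suffices to show that $D^\gamma$ is not cnd. Indeed, when $\sum_ia_i=0$,
$$\sum_{i,j}a_ia_je^{-\lambda D^\gamma(G_i,G_j)}=-\lambda\sum_{i,j}a_ia_jD^\gamma(G_i,G_j)+O(\lambda^2).$$

Both parts use uniform measures on two points. Given a $2\times2$ cost matrix, let $\bar c$ be the mean of its entries and let $u=(c_{12}+c_{21}-c_{11}-c_{22})/4$. By (1), the two diagonal entries of $P^\gamma$ equal $(1+\tanh(u/\gamma))/4$. Hence
$$W_c^\gamma=\bar c-u\tanh(u/\gamma). \tag{17}$$

**Part (a).** For $a\in\{1,2\}$ and $\sigma\in\{0,1\}$, form a tree $\mathcal B_{a,\sigma}$ from a path $v_1,\dots,v_H$ by attaching $N$ new leaves to $v_1$. Label the new leaves by $(a,0)$, label $v_h$ by $(a,h)$ for $h<H$, and label $v_H$ by $(a,H,\sigma)$. Our four graphs are
$$G_{\sigma_1\sigma_2}=\mathcal B_{1,\sigma_1}\sqcup\mathcal B_{2,\sigma_2}.$$

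Corresponding nodes of $\mathcal B_{a,0}$ and $\mathcal B_{a,1}$ have the same label at iteration $h$ exactly when their distance to $v_H$ exceeds $h$. In particular, their new leaves are at Hamming distance $1/(H+1)$. Nodes with different initial labels are at distance $1$.

Merge the new leaves of each tree into one atom. The cost matrices then do not depend on $N$. As $N\to\infty$, the marginals converge to uniform measures on the two leaf atoms. Every limit point of the optimal plans has the form (1), because the condition that $Pe^{c/\gamma}$ has rank at most one is closed. So (17) gives the limiting distances.

If two graphs differ in $k\in\{0,1,2\}$ bits, their limiting distance is $1-f(s_k)$, where
$$s_k=1-\frac k{2(H+1)}\in[\tfrac12,1],\qquad f(s)=\frac s{1+e^{-s/\gamma}}.$$
The second derivative $f''(s)$ has the sign of $2-y\tanh(y/2)$, with $y=s/\gamma$. This is negative for $y\ge5/2$. Thus $f$ is strictly concave on $[\frac12,1]$ when $\gamma\le1/5$.

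With the coefficients $(-1)^{\sigma_1+\sigma_2}$, the quadratic form of $D^\gamma$ tends to
$$-4\big(f(s_0)-2f(s_1)+f(s_2)\big)>0.$$
Hence $D^\gamma$ is not cnd for large $N$.

**Part (b).** Every finitely supported probability measure on $\mathbb R^m$ with rational weights is realised isometrically by a graph. Take disjoint edges of weight one, and give both ends of an edge the attribute $x/\sqrt{H+1}$. Their embeddings are $(x,\dots,x)/\sqrt{H+1}$. We can therefore work with such measures in the ball of radius $R$ in $\mathbb R^m$.

*The case $m\le10$ or $\gamma=0$.* By [7, Theorem 1.3], the least distortion with which $\sqrt{W^0}$ on probability measures over $\{0,\dots,n\}^2$ embeds into Hilbert space tends to infinity with $n$. So some finite family of planar measures strictly violates the cnd inequality for $W^0$. We may take rational weights and scale the supports into the unit disc. Since $W^\gamma\to W^0$ as $\gamma\to0$, the violation persists for all $\gamma$ below an absolute constant. Scaling by $R$ settles this case.

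*The case $m\ge11$ and $\gamma>0$.* Put $n=m-2\ge9$, and assume that $W^\gamma$ is cnd on the ball. For $z\in\mathbb R^n$ with $\|z\|\le R/2$, an angle $\varphi$ and a fixed $0<r\le R/2$, let $p_{z,\varphi}$ be uniform on the two points $(z,\pm r(\cos\varphi,\sin\varphi))$. For a pair of such measures, put
$$\rho^2=\|z-z'\|^2+2r^2,\qquad s=\frac{2r^2\cos(\varphi-\varphi')}{\rho^2},\qquad u=\frac\rho2\big(\sqrt{1+s}-\sqrt{1-s}\big).$$
The entries of the cost matrix are $\rho\sqrt{1\pm s}$. By (17),
$$-W^\gamma(p_{z,\varphi},p_{z',\varphi'})=\psi(\rho,s):=-\frac\rho2\big(\sqrt{1+s}+\sqrt{1-s}\big)+u\tanh(u/\gamma).$$
The coefficient of $s^4$ in $\psi$ is
$$\psi_4(\rho)=\frac{5\rho}{128}+\frac{\rho^2}{16\gamma}-\frac{\rho^4}{48\gamma^3}.$$

Let $\nu$ be a smooth real function supported in $\|z\|\le R/2$. The signed measure $\nu(z)\cos(4\varphi)\,dz\,d\varphi$ has total mass zero. By taking limits of Riemann sums, the double integral of $\psi$ against it is nonnegative.

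The angular integration removes the powers $s^0,\dots,s^3$ and gives $s^4$ a positive weight. The remainder of $\psi$ after its cubic Taylor polynomial is $O(s^4)$, uniformly for $|s|\le1$ and $0\le\rho\le2R$. This holds because $\psi$ is smooth for $|s|\le1/2$ and bounded elsewhere. After division by $r^8$, the remainder is therefore $O(\|z-z'\|^{-8})$, which is locally integrable since $n\ge9$. Letting $r\to0$, dominated convergence gives
$$\frac5{128}I_7+\frac1{16\gamma}I_6\ \ge\ \frac1{48\gamma^3}I_4,\qquad I_a=\iint\frac{\nu(z)\nu(z')}{\|z-z'\|^a}\,dz\,dz'. \tag{18}$$

We now choose $\nu$. Fix a nonzero smooth even real function supported in $[-\frac12,\frac12]$, and let $\chi$ be its Fourier transform. Define the real radial Schwartz function $\nu$ by $\hat\nu(\zeta)=\chi(R\|\zeta\|)$. Since $\chi$ is even and entire, $\hat\nu$ extends to the entire function $\chi(R\sqrt{\zeta\cdot\zeta})$ on $\mathbb C^n$. This extension is $O(e^{R\|\operatorname{Im}\zeta\|/2})$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$. By the Paley–Wiener–Schwartz theorem [16, Theorem 7.3.1], this bound implies that $\nu$ is supported in $\|z\|\le R/2$.

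For $0<a<n$, the Fourier transform of $\|z\|^{-a}$ is a constant multiple of $\|\zeta\|^{a-n}$. We determine the constant by replacing $\nu$ with the density of $\mathcal N(0,\frac12\mathrm{Id})$. For a standard Gaussian vector $Z$ in $\mathbb R^n$, this yields
$$I_a=R^{-a}\,\mathbb E\|Z\|^{-a}\;\frac{\int_0^\infty\chi(x)^2x^{a-1}dx}{\int_0^\infty e^{-x^2/2}x^{a-1}dx}.$$
The last ratio is positive and independent of $n$. Moreover,
$$n^{a/2}\,\mathbb E\|Z\|^{-a}=(n/2)^{a/2}\,\frac{\Gamma((n-a)/2)}{\Gamma(n/2)}\longrightarrow1\qquad(n\to\infty).$$
So for $a\in\{4,6,7\}$ and $n\ge9$, the number $(R\sqrt n)^aI_a$ lies between two positive absolute constants.

Put $g=\gamma/(R\sqrt n)$. Multiplying (18) by $\gamma^3(R\sqrt n)^4$ shows that $g^3+g^2$ is at least a positive absolute constant. Since $n\ge m/2$, it follows that $\gamma>c_0R\sqrt m$ for a sufficiently small absolute $c_0>0$. ∎
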